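\documentclass{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{latexsym,amssymb,amsmath}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]

\newenvironment{example}{\par\medskip\noindent{\em Example:}}{\par\medskip}
\newenvironment{proof}{\par\noindent{\em Proof.}}{\hfill$\Box$\par\medskip}

\newcommand{\ra}{\rightarrow}
\newcommand{\fa}{\forall}
\newcommand{\da}{{\downarrow}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\Sch}{\mathrm{Sch}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}

\begin{document}

\title{Enumerating proofs of positive formulae\\ with finitely many names}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dowek and Jiang have shown that the long normal proofs of a positive
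formula of minimal predicate logic can be enumerated in two stages: a
context-free grammar generates {\em schemes}, and each scheme is
expanded into finitely many proofs. We give a short, self-contained
proof within ordinary sequent calculus. Eigenvariables are drawn from
a finite stock, and the pigeonhole principle shows that one of them
can always be made fresh without changing the set of schemes. The
schemes and their expansions are the same as those of Dowek and Jiang,
and the result applies likewise to the positive types of System F.
\end{abstract}

\section{Introduction}

The rules of a cut-free sequent calculus, read upwards, are the rules
of a grammar: the non-terminals are sequents and the generated trees
are proofs. This grammar is usually infinite, because new names are
created along a branch, both for hypotheses and for eigenvariables.

In minimal propositional logic only the first kind of name exists.
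Takahashi, Akama and Hirokawa \cite{TAH}, and Broda and Damas
\cite{BD}, remove it by giving one name to all hypotheses of the same
type. Proof-terms then become {\em schemes}. The schemes of a formula
form a context-free language, and each stands for finitely many
proof-terms.

Dowek and Jiang \cite{DJ} call this a {\em semi-grammatical
description}, and they obtain one for every formula of minimal
predicate logic whose quantifiers are all positive. They deal with
eigenvariables through a second calculus, LJB, whose contexts contain
binding brackets and are simplified by a rewrite system. Their grammar
is finite by a result of their earlier paper \cite{bracket}. To
recover proof-terms, they translate bracketed sequents to ordinary
ones and undo the rewriting step by step. This takes three functions,
each with a soundness and a completeness proposition.

In this paper, we prove their theorem without a second calculus. The
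proof rests on two observations. First, when a context says the same
things about two families of eigenvariables that do not occur in the
goal, merging these families does not change the set of schemes.
Second, in a large enough finite stock of names, two such families
always exist. Merging them releases the name that the right rule of
the universal quantifier needs. The merging never has to be undone,
since the proof-terms that have a given scheme can be computed from
that scheme without looking at the grammar.

These ideas have antecedents. Mints \cite{Mints} proved the positive
fragment decidable by bounding the number of variables needed in a
derivation. The arrangement of eigenvariables in a tree that follows
the nesting of the quantifiers underlies the automata of Schubert,
Urzyczyn and Walukiewicz-Chrz\c{a}szcz \cite{SUW}. Merging by
substitution is shown to preserve provability in \cite[Proposition
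3.2]{bracket}, and folding identical branches of a tree of bounded
height is the argument by which Ne\v{s}et\v{r}il and Ossona de Mendez
bound the cores of graphs of bounded tree-depth \cite{NO}. Schemes are
studied for their own sake in \cite{schemes}. Our contribution is to
apply the folding directly to sets of schemes, where it yields both
the finiteness and the correctness of the grammar. No result of these
papers is assumed.

The proof ends with Theorem \ref{main}. Section \ref{compare}, on
which it does not depend, checks that our schemes and their expansions
coincide with those of \cite{DJ}.

\section{The system LJ$^{+}$ and its schemes}

\subsection{Positive formulae and their proofs}

Formulae are built from first-order atoms with $\ra$ and $\fa$. With
$P$ ranging over atoms, the {\em positive} formulae $B$ and the {\em
negative} formulae $C$ are given by
$$B ::= P \mid C \ra B \mid \fa x~B
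\qquad\qquad
C ::= P \mid B \ra C.$$
A sequent $\Delta \vdash B$ is {\em positive} if $B$ is positive and
$\Delta$ assigns negative formulae to finitely many proof variables.
Its $\beta$-normal $\eta$-long proofs, or {\em proof-terms}, are given
by the three rules of the system LJ$^{+}$:
$$\frac{\Delta \vdash t_1 : B_1 \quad \ldots \quad \Delta \vdash t_n : B_n}
       {\Delta \vdash (\beta~t_1 \ldots t_n) : P}~L{\ra}
\qquad \mbox{if } (\beta : B_1 \ra \cdots \ra B_n \ra P) \in \Delta,$$
$$\frac{\Delta, \beta : C \vdash t : B}
       {\Delta \vdash \lambda \beta~t : C \ra B}~R{\ra}
\qquad\qquad
\frac{\Delta \vdash t : B[y/x]}
     {\Delta \vdash \lambda y~t : \fa x~B}~R\fa$$
In $R{\ra}$ the variable $\beta$ is new, and in $R\fa$ the
eigenvariable $y$ is not free in $\Delta \vdash \fa x~B$. Proof-terms
are taken up to renaming of bound variables, so any such $\beta$ and
$y$ may be used. Up to this choice, a proof-term of a sequent
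determines its derivation. We therefore omit type annotations.

\subsection{Schemes}

We fix a positive formula $A$, written so that no variable is
quantified twice, or is both quantified and free. The occurrences of
subformulae in $A$ are called its {\em pieces}.

For each variable $x$ bound in $A$ and each word $w$ of positive
integers, we take a new variable $x_w$, called the {\em copy} of $x$
with {\em index} $w$. An {\em instance} is obtained from a piece by
replacing each of its free variables that is bound in $A$ by a copy of
that variable. Erasing the indices in an instance $B$ gives back a
subformula $\ov{B}$ of $A$. From now on, LJ$^{+}$-sequents are
positive and made of instances, and the eigenvariable for $\fa x$ is
always chosen among the copies of $x$. The premises of a rule are then
of this form whenever its conclusion is.

\begin{definition}[Scheme]
Take a symbol $\alpha_D$, the {\em canonical variable} of $D$, for
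each formula $D$. The {\em scheme} $\ov{t}$ of a proof-term $t$ of
$\Delta \vdash B$ is obtained by replacing each $\lambda x_w$ by
$\lambda x$, and each proof variable of type $C$, binders included, by
$\alpha_{\ov{C}}$. We write $\Sch(\Delta \vdash B)$ for the set of the
schemes of all proof-terms of $\Delta \vdash B$.
\end{definition}

A scheme is a plain labelled tree, not taken up to renaming. It does
not depend on the copies chosen as eigenvariables, since indices are
erased. Applying constructors to sets elementwise, we can read the
rules of LJ$^{+}$ as three equations:
\begin{align}
\Sch(\Delta \vdash P) &=
\bigcup_{C = B_1 \ra \cdots \ra B_n \ra P \text{ in } \Delta}
(\alpha_{\ov{C}}~\Sch(\Delta \vdash B_1) \ldots \Sch(\Delta \vdash B_n)),
\label{eqL}\\
\Sch(\Delta \vdash C \ra B) &=
\lambda \alpha_{\ov{C}}~\Sch(\Delta, \beta : C \vdash B),
\label{eqI}\\
\Sch(\Delta \vdash \fa x~B) &=
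\lambda x~\Sch(\Delta \vdash B[y/x]).
\label{eqA}
\end{align}
Equation (\ref{eqA}) holds for each copy $y$ of $x$ that does not
occur in $\Delta \vdash \fa x~B$.

\subsection{Merging variables}

A {\em re-indexing} is a substitution, injective or not, that sends
each copy to a copy of the same variable and fixes all other
variables. Copies are never quantified, so a re-indexing $\sigma$
causes no capture. Moreover $\ov{\sigma C} = \ov{C}$.

\begin{proposition}[Substitution]\label{subst}
Let $\sigma$ be a re-indexing that sends every formula of $\Delta$ to
a formula of $\Delta'$. Then $\Sch(\Delta \vdash B) \subseteq
\Sch(\Delta' \vdash \sigma B)$.
\end{proposition}

\begin{proof}
We show that a scheme $\pi$ in the first set is in the second, by
induction on $\pi$, for all $\Delta$, $\Delta'$, $B$ and $\sigma$.
\begin{itemize}
\item If $B$ is atomic, $\pi$ comes from some formula $C$ of $\Delta$
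in (\ref{eqL}). Use the formula $\sigma C$ of $\Delta'$, and apply the
induction hypothesis to the arguments.
\item If $B = C \ra B'$, use (\ref{eqI}), and apply the induction
hypothesis with $C$ added to $\Delta$ and $\sigma C$ to $\Delta'$.
\item If $B = \fa x~B'$, take a copy $y$ of $x$ that occurs in neither
sequent. We may redefine $\sigma$ at $y$ so that $\sigma y = y$. Then
$\sigma(B'[y/x]) = (\sigma B')[y/x]$, and we conclude by (\ref{eqA})
and the induction hypothesis.
\end{itemize}
\end{proof}

Taking the identity for $\sigma$ shows that $\Sch(\Delta \vdash B)$
depends only on $B$ and on the {\em set} $\Gamma$ of formulae of
$\Delta$. We may thus write it $\Sch(\Gamma \vdash B)$. Using a
re-indexing $\sigma$ for one inclusion and the identity for the other,
we also get
\begin{equation}\label{merge}
\Sch(\Gamma \vdash B) = \Sch(\sigma \Gamma \vdash B)
\qquad \mbox{whenever } \sigma \Gamma \subseteq \Gamma
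\mbox{ and } \sigma B = B.
\end{equation}

\section{A grammar over finitely many names}

The {\em depth} of a piece is the number of quantifiers strictly above
it in $A$. Let $N$ be the number of pieces and $d$ their greatest
depth. Define $m_d, \ldots, m_1$, in this order, by
$$m_k = 1 + 2^{N m_{k+1} \cdots m_d},$$
so that $m_d = 1 + 2^N$. An {\em address} is a word $i_1 \ldots i_k$
with $0 \leq k \leq d$ and $1 \leq i_l \leq m_l$ for each $l$.

\begin{definition}[The set $\calS$]
Let $D$ be a piece of depth $k$ and $w$ an address of length $k$. For
$l = 1, \ldots, k$, substitute in $D$, for the variable of the $l$-th
quantifier above $D$ counted from the root, its copy indexed by the
prefix of $w$ of length $l$. We write $D^w$ for the result. Let
$\calU$ be the finite set of all formulae $D^w$, and $\calS$ the
finite set of positive sequents $\Gamma \vdash B$ with $\Gamma
\subseteq \calU$ and $B \in \calU$.
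\end{definition}

For example, if the piece $R(x,y)$ lies under $\fa x$ and then $\fa
y$, we have $R(x,y)^{ij} = R(x_i, y_{ij})$.

The sequent $\vdash A$ is in $\calS$, by taking the empty address.
Since $(D \ra E)^w = D^w \ra E^w$, equations (\ref{eqL}) and
(\ref{eqI}) lead from a sequent of $\calS$ to sequents of $\calS$. The
next proposition does the same for the quantifier.

\begin{proposition}[Releasing a name]\label{release}
From a sequent $\Gamma \vdash \fa x~B$ of $\calS$ one can compute a
sequent $\Gamma' \vdash B'$ of $\calS$ such that
$$\Sch(\Gamma \vdash \fa x~B) = \lambda x~\Sch(\Gamma' \vdash B').$$
\end{proposition}

\begin{proof}
Write $\fa x~B$ as $(\fa x~D)^w$, and let $k$ be the depth of $D$, so
that $w$ has length $k-1$. For $1 \leq i \leq m_k$, record what
$\Gamma$ says under the address $wi$:
$$\Gamma_i = \{(E,v) \mid E \mbox{ is a piece, $wiv$ is an address
whose length is the depth of $E$, and } E^{wiv} \in \Gamma\}.$$
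The $\Gamma_i$ are subsets of a single set of at most $N m_{k+1}
\cdots m_d$ pairs. By the choice of $m_k$, we can find $i \neq j$ with
$\Gamma_i = \Gamma_j$. Let $\sigma$ be the re-indexing that changes
every index of the form $wiv$ into $wjv$ and leaves the others alone.

We claim that $\sigma \Gamma \subseteq \Gamma$. Let $E^u \in \Gamma$.
All indices in $E^u$ are prefixes of $u$. So if $u$ does not begin
with $wi$, then $\sigma E^u = E^u$. If $u = wiv$, then $\sigma E^u =
E^{wjv}$, and this is in $\Gamma$ because $(E,v) \in \Gamma_i =
\Gamma_j$.

The indices in $\fa x~B$ are prefixes of $w$, so this formula is fixed
by $\sigma$ and does not contain $x_{wi}$. Nor does $x_{wi}$ occur in
$\sigma \Gamma$. Hence (\ref{merge}), followed by (\ref{eqA}) with $y
= x_{wi}$, gives
$$\Sch(\Gamma \vdash \fa x~B) = \Sch(\sigma \Gamma \vdash \fa x~B)
= \lambda x~\Sch(\sigma \Gamma \vdash D^{wi}),$$
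and $\sigma \Gamma \vdash D^{wi}$ is in $\calS$.
\end{proof}

\begin{definition}[The grammar of $A$]\label{grammar}
The grammar has a non-terminal $s_S$ for each $S \in \calS$, the start
symbol $s_{\vdash A}$, and the rules
$$\begin{array}{lcll}
s_{\Gamma \vdash P} & \longrightarrow &
(\alpha_{\ov{C}}~s_{\Gamma \vdash B_1} \ldots s_{\Gamma \vdash B_n})
& \mbox{for each } C = B_1 \ra \cdots \ra B_n \ra P \mbox{ in } \Gamma,\\[3pt]
s_{\Gamma \vdash C \ra B} & \longrightarrow &
\lambda \alpha_{\ov{C}}~s_{\Gamma \cup \{C\} \vdash B},\\[3pt]
s_{\Gamma \vdash \fa x\,B} & \longrightarrow &
\lambda x~s_{\Gamma' \vdash B'}
& \mbox{with } \Gamma' \vdash B' \mbox{ given by Proposition \ref{release}.}
\end{array}$$
\end{definition}

This is a finite context-free grammar, indeed a regular tree grammar,
and it is computable from $A$.

\begin{proposition}[Soundness and completeness]\label{gram}
For each $S \in \calS$, the non-terminal $s_S$ generates $\pi$ if and
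only if $\pi \in \Sch(S)$.
\end{proposition}

\begin{proof}
By induction on $\pi$. According to the goal of $S$, equation
(\ref{eqL}), equation (\ref{eqI}) or Proposition \ref{release} says
that $\pi \in \Sch(S)$ exactly when $\pi$ is the right-hand side of a
rule for $s_S$, with each occurrence of a non-terminal $s_{S'}$
replaced by an element of $\Sch(S')$. These elements are proper
subtrees of $\pi$, so the induction hypothesis applies to them.
\end{proof}

\begin{example}
Take the running example of \cite{DJ}, namely $A = (B \ra Q) \ra Q$
with $B = \fa y~((P(y) \ra Q) \ra P(y) \ra Q)$. Write $\Theta_i$ for
the two formulae $P(y_i) \ra Q$ and $P(y_i)$. The first two times the
goal $B$ is met, we may take $(i,j) = (1,2)$ and then $(2,3)$. These
pairs of indices are unused, so nothing is merged. The third time, the
context is $B \ra Q, \Theta_1, \Theta_2$, and we may take $(i,j) =
(2,1)$. This merges $\Theta_2$ into $\Theta_1$ and releases $y_2$.

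Let $\alpha$, $\beta$, $\gamma$ be the canonical variables of $B \ra
Q$, $P(y) \ra Q$, $P(y)$, and let $s_k$ be the non-terminal of $B \ra
Q, \Theta_1, \ldots, \Theta_k \vdash Q$. After unfolding the other
non-terminals, the reachable rules are
$$\begin{array}{lcl}
s_{\vdash A} & \longrightarrow &
\lambda \alpha~(\alpha~\lambda y~\lambda \beta~\lambda \gamma~s_1)\\
s_1 & \longrightarrow & (\beta~\gamma) ~\mid~
(\alpha~\lambda y~\lambda \beta~\lambda \gamma~s_2)\\
s_2 & \longrightarrow & (\beta~\gamma) ~\mid~
(\alpha~\lambda y~\lambda \beta~\lambda \gamma~s_2).
\end{array}$$
\end{example}

\section{Recovering proof-terms}

To expand a scheme, we search for proofs in LJ$^{+}$ and let the
scheme dictate the rule at each step.

\begin{definition}[The function $\calH$]\label{defH}
The set $\calH_{\Delta \vdash B}(\pi)$ is defined by recursion on
$\pi$.
\begin{itemize}
\item $\calH_{\Delta \vdash P}(\alpha_D~\pi_1 \ldots \pi_n)$ is the
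union of the sets $(\beta~\calH_{\Delta \vdash B_1}(\pi_1) \ldots
\calH_{\Delta \vdash B_n}(\pi_n))$, over the hypotheses $\beta : C$ of
$\Delta$ such that $C = B_1 \ra \cdots \ra B_n \ra P$ and $\ov{C} = D$.
\item $\calH_{\Delta \vdash C \ra B}(\lambda \alpha_{\ov{C}}~\pi) =
\lambda \beta~\calH_{\Delta, \beta : C \vdash B}(\pi)$, with $\beta$
new.
\item $\calH_{\Delta \vdash \fa x\,B}(\lambda x~\pi) = \lambda
y~\calH_{\Delta \vdash B[y/x]}(\pi)$, with $y$ a fresh copy of $x$,
whose index need not be an address.
\end{itemize}
In all other cases the set is empty.
\end{definition}

\begin{proposition}[Soundness and completeness]\label{fibre}
The set $\calH_{\Delta \vdash B}(\pi)$ is finite and computable. Its
elements are exactly the proof-terms $t$ of $\Delta \vdash B$ with
$\ov{t} = \pi$.
\end{proposition}

\begin{proof}
By induction on $\pi$. Each clause lists the finitely many rule
applications that conclude $\Delta \vdash B$ and give the root symbol
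of $\pi$. By the induction hypothesis, the recursive calls list the
proof-terms of their premises that have the required schemes.
\end{proof}

\begin{example}
The grammar of the previous example generates $\lambda
\alpha~(\alpha~\lambda y~\lambda \beta~\lambda \gamma~(\alpha~\lambda
y~\lambda \beta~\lambda \gamma~(\beta~\gamma)))$. The function $\calH$
has two choices for the head $\beta$, and each leaves one choice for
$\gamma$. It returns
$$\lambda \alpha~(\alpha~\lambda y_1~\lambda \beta_1~\lambda
\gamma_1~(\alpha~\lambda y_2~\lambda \beta_2~\lambda
\gamma_2~(\beta_i~\gamma_i))) \qquad \mbox{for } i = 1, 2.$$
\end{example}

\begin{theorem}\label{main}
Let $A$ be a positive formula of minimal predicate logic, and $L$ the
language of the finite context-free grammar computed from $A$ in
Definition \ref{grammar}. The proof-terms of $\vdash A$ in LJ$^{+}$
are exactly the elements of the sets $\calH_{\vdash A}(\pi)$ for $\pi
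\in L$. These sets are finite, computable, non-empty and pairwise
disjoint.
\end{theorem}

\begin{proof}
Consider the map $t \mapsto \ov{t}$ on the proof-terms of $\vdash A$.
Its image is $L$ by Proposition \ref{gram}. The preimage of $\pi$ is
the finite computable set $\calH_{\vdash A}(\pi)$ by Proposition
\ref{fibre}.
\end{proof}

\section{Comparing with the system LJB}\label{compare}

Theorem 4.1 of \cite{DJ} is stated for a particular grammar and a
particular expansion function, which we write $\calH'$. We check here
that this grammar generates $L$ and that $\calH'$ agrees with $\calH$
on $L$. Their statement, in its own terms, then follows from Theorem
\ref{main}. Only their definitions are used, and we recall them first.

An LJB-context is a multiset of items. An item is a formula, here a
subformula of $A$, or a bracketed context $[\Gamma]_V$ in which the
variables of the set $V$ are bound. The context $\Gamma\da$ is the
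normal form of $\Gamma$, under a fixed strategy, for the {\em
cleaning} steps
$$[I, \Gamma]_V \longrightarrow I, [\Gamma]_V
~~\mbox{(no variable of $V$ free in $I$)}, \qquad
[~]_V \longrightarrow \varnothing, \qquad
I, I \longrightarrow I.$$
The rules of LJB, which are also the rules of the grammar of
\cite{DJ}, are the following.
$$\begin{array}{l|l|l}
\mbox{conclusion} & \mbox{premises} & \mbox{scheme}\\
\hline
\Gamma \vdash C \ra B & (\Gamma, C)\da \vdash B & \lambda \alpha_C~\pi_1\\
\Gamma \vdash \fa x~B & [\Gamma]_V\da \vdash B & \lambda x~\pi_1\\
\Gamma \vdash P & \Gamma^*\da \vdash B_1 \quad \ldots \quad
\Gamma^*\da \vdash B_n & (\alpha_C~\pi_1 \ldots \pi_n)
\end{array}$$
In the second rule, $V$ consists of the variables bound in $\fa x~B$.
In the third, $C = B_1 \ra \cdots \ra B_n \ra P$,
$$\Gamma = \Gamma_0, [\Gamma_1, \ldots [\Gamma_r, C]_{V_r} \ldots]_{V_1},
\qquad
\Gamma^* = [\ldots [[\Gamma_0]_{V_1}, \Gamma_1]_{V_2} \ldots]_{V_r},
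\Gamma_r, C,$$
and no variable of $P$ is in any $V_l$.

The {\em flattening} of an LJB-sequent is the LJ$^{+}$-sequent
obtained by renaming apart the variables bound by brackets, removing
the brackets and naming the hypotheses. It is defined up to renaming,
so we may name every free variable that stems from a bound variable of
$A$ by a copy of that variable. As renaming between two flattenings,
we always take the one that matches corresponding occurrences.

Let $T$ and $T'$ be the flattenings of a sequent before and after a
cleaning step. Let $\mu$ send each copy and each proof variable of $T$
to its counterpart in $T'$. For the first two steps $\mu$ is a
renaming. For the third, it merges the two items $I$. Definitions 4.5
to 4.7 of \cite{DJ} then read as follows.
\begin{itemize}
\item For the third step, $\calF$ rebuilds a proof-term $u$ of $T'$,
from the root, into proof-terms of $T$. It keeps the abstractions, on
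whose variables $\mu$ is extended by the identity. It replaces each
head variable by each of its preimages under $\mu$ whose type ends in
the current goal.
\item $\calG$ goes back along all the steps from a context to its
normal form, using $\calF$ for the third kind of step and the inverse
renaming for the others.
\item $\calH'(\pi)$ considers each LJB rule application that gives the
root of $\pi$ and whose premises have the subschemes $\pi_k$ as
schemes. It applies the corresponding rule of LJ$^{+}$ to all terms
$t_k \in \bigcup_{u \in \calH'(\pi_k)} \calG(u)$.
\end{itemize}

\begin{proposition}\label{same}
Let $S$ be an LJB-sequent reached from $\vdash A$, and $T$ its
flattening. The LJB-schemes of $S$ are the elements of $\Sch(T)$, and
for each of them $\calH'(\pi) = \calH_T(\pi)$.
\end{proposition}

\begin{proof}
{\em Rules.} View $S$ as a tree whose edges are the brackets, labelled
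by their sets $V$, with the goal at the root. Two occurrences of a
variable $z$, free in their formulae, get the same name in $T$ if and
only if no label on the path between them contains $z$. So the
conditions of the third rule say exactly that the flattened $C$ ends
in the flattened goal. Passing to $\Gamma^*$ moves the root to the
node of $C$ and changes no path. In the second rule, $x$ is the only
variable of $V$ that can be free in $B$, so the new edge just gives it
a fresh name. The first rule adds $C$ at the root. Thus the rule
applications to $S$ correspond to those to $T$, and their premises
before cleaning flatten to the LJ$^{+}$ premises.

{\em Cleaning.} A cleaning step does not change the set of schemes of
the flattening. This is clear for a renaming, and for the third step
it is (\ref{merge}). The first assertion now follows by induction on
the scheme, from (\ref{eqL})--(\ref{eqA}).

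{\em Expansion.} For each cleaning step, $\mu$ sends proof-terms to
proof-terms with the same scheme. The head variables that $\calF$
tries are exactly those that $L{\ra}$ allows and that $\mu$ sends to
the given head. So, by induction on $u$, $\calF(u)$ is the set of
proof-terms $t$ with $\mu t = u$. Composing along the steps,
$\calG(u)$ is the preimage of $u$ under a map on proof-terms that
preserves schemes.

We conclude by induction on $\pi$. By the induction hypothesis and
Proposition \ref{fibre}, $\calH'(\pi_k)$ consists of all proof-terms
with scheme $\pi_k$ of the flattening of the cleaned premise. Its
preimage $\bigcup_u \calG(u)$ therefore consists of all proof-terms
with scheme $\pi_k$ of the LJ$^{+}$ premise. This is the set used in
Definition \ref{defH}. By the first assertion, the rule applications
that $\calH'$ leaves out contribute nothing to $\calH_T(\pi)$.
\end{proof}

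\section{Enumerating the terms of a positive type of System F}

Following \cite{DJ,bracket}, read a type of System F as a formula by
replacing each type variable $X$ by an atom $\varepsilon(X)$. Call the
type positive or negative when this formula is. A variable of negative
type $T_1 \ra \cdots \ra T_n \ra X$ is never applied to a type. So, for
a positive type in a context of negative types, the typing rules for
$\beta$-normal $\eta$-long terms are the three rules of LJ$^{+}$.
Theorem \ref{main} thus gives a semi-grammatical description of the
closed long normal terms of every positive type.

\section*{Conclusion}

The proofs of a positive formula may use unboundedly many
eigenvariables, but a fixed finite stock of names is enough to
generate their schemes. Each generated scheme stands for a finite,
non-zero number of proof-terms. Testing the language for emptiness
therefore decides provability, and testing it for finiteness decides
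whether the formula has finitely many long normal proofs.

The simplification concerns the proof, and we make no claim about
efficiency. The size of the stock is a tower of exponentials whose
height grows with the nesting of the quantifiers, although only the
non-terminals reachable from the start symbol need to be built.

\end{document}
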